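\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbf{F}}
\DeclareMathOperator{\dv}{div}

\title{Evolutionary dynamics of cooperation under corruption with nonlinear payoffs: global stability criteria and $N(N-2)$ limit cycles near the neutral case}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bribery changes the incentives of both violators and enforcers. For an $N$-player public goods game with pool punishment and linear payoffs, Liu, Chen and Szolnoki showed that an interior equilibrium is locally stable, a center, or unstable according as the expected loss of a defector is below, equal to, or above the expected bribe. Here we let payoffs depend arbitrarily on the composition of the group. We prove a global version of this trichotomy whenever the Jacobian in logarithmic coordinates has positive determinant and a trace of constant sign. We also prove that the two strict cases of the linear model persist globally under all sufficiently $C^1$-small changes of the payoffs. Our main result concerns the neutral case, in which the linear model has a center. For every $N\ge3$, an arbitrarily small change of the payoffs can create at least $N(N-2)$ hyperbolic limit cycles around a unique interior equilibrium. They can be placed near any prescribed closed orbits of the center, and at least half of them attract. If only fines and bribes may be changed, at least $(N-1)(N-2)/2$ such cycles can be created. We do not claim that these numbers are maximal.
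\end{abstract}

\section{Introduction}

A public good benefits everyone in a group, including those who refuse to pay for it. Pool punishment counters this free riding through an institution that is financed in advance \cite{Sigmund10}. Its officers can be bribed, however, and both models and experiments show that bribery can undo the benefit of sanctions \cite{Abdallah14,Muthukrishna17}.

Liu, Chen and Szolnoki \cite{LCS} studied the replicator dynamics of cooperators, defectors and pool punishers when bribes are offered and accepted at random. Their main result compares the expected loss of a defector with the expected bribe income of a punisher. If the loss is smaller, an interior equilibrium is locally stable. If the two are equal, it is a center. If the loss is larger, it is unstable, and under a further inequality the boundary is an attracting heteroclinic cycle. Later models added anti-corruption control \cite{LC21} and corruptible leaders \cite{LC22}.

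The payoffs in \cite{LCS} are linear in the numbers of co-players of each type. The model is therefore a $3\times3$ matrix game, whose phase portraits were classified by Zeeman and Bomze and contain no isolated periodic orbit \cite{Zeeman80,Bomze83,HS98}. Linearity fails as soon as fines are capped or bribes and costs are shared. Nonlinear three-strategy games can have a limit cycle \cite{HSS82}. Recent examples come from three-player interactions \cite{GW23} and from Allee and crowding terms \cite{Kuperman26}. General planar polynomial systems of degree $n$ can have a number of limit cycles of order $n^2\log n$ \cite{CL95}, but that construction uses many equilibria. These results do not say which parts of the trichotomy of \cite{LCS} survive nonlinear payoffs, or what replaces the rest.

In this work we allow arbitrary payoff tables. Under sign conditions on the Jacobian, we extend the trichotomy to nonlinear payoffs and to all interior initial states (Theorem~\ref{th:global}). We then show that its two strict cases withstand every sufficiently small perturbation (Theorem~\ref{th:robust}). Finally, we prove that every neutral linear model with $N\ge3$ is a limit of games with one interior equilibrium and at least $N(N-2)$ nested limit cycles (Theorem~\ref{th:cycles}).

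The first two results follow quickly from known tools, namely the planar Markus--Yamabe theorem and the reweighted Lyapunov function for rock--paper--scissors games \cite{Zeeman80,HS98}. The third is the main contribution. To prove it, we deform the center into a center of higher degree and perturb the latter. The idea that generic Hamiltonian centers, and generic centers with many invariant lines, yield quadratically many cycles is due to Ilyashenko \cite{Ilyashenko69} and Movasati \cite{Movasati04}; see also \cite{CM18}. Their arguments use complex monodromy. Here the deformation must stay close to a prescribed game and keep the simplex invariant, and we give direct real-variable proofs of the required independence statements.

\section{Model and method}

\subsection{Public goods game}

Groups of $N$ players are drawn from an infinite well-mixed population. Cooperators ($C$) and punishers ($P$) each invest $c$, and defectors ($D$) invest nothing. The investments are multiplied by $r\in(1,N)$ and shared equally, so a defector saves $\sigma=c-rc/N>0$. A punisher also pays a fee $G>0$.

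Suppose that a player has $j$ defectors and $k$ punishers among its co-players, where $j+k\le N-1$. We write the payoff differences as
\begin{equation}
\pi_D-\pi_C=\sigma-L_{jk},\qquad \pi_P-\pi_C=I_{jk}-G .
\end{equation}
The real \emph{tables} $(L_{jk})$ and $(I_{jk})$ give the loss of a defector and the income of a punisher. We call them \emph{pure} if $L_{j0}=0$ and $I_{0k}=0$ for all $j,k$. Pure tables describe fines and bribes only, since they vanish unless a defector meets a punisher. Nonzero entries $L_{j0}$ and $I_{0k}$ describe a nonlinear return on the public good and a fee that depends on the number of punishers.

In \cite{LCS}, a bribe is offered with probability $q$ and accepted with probability $p$. It costs the defector $h$, is worth $b$ to the punisher, and cancels a fine $B$. This gives the pure tables
\begin{equation}\label{eq:linear}
L_{jk}=[(1-pq)B+pqh]\,k,\qquad I_{jk}=pqb\,j ,
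\end{equation}
which we call the \emph{linear model}.

\subsection{Replicator equation}

Let $x,y,z$ be the frequencies of $C,D,P$, and let $S_3$ be the simplex of all such triples. Averaging over groups gives
\begin{equation}\label{eq:bern}
L(y,z)=\sum_{j+k\le N-1}\frac{(N-1)!}{j!\,k!\,(N-1-j-k)!}\,x^{N-1-j-k}y^jz^k\,L_{jk},
\end{equation}
and similarly $I(y,z)$. Formula \eqref{eq:bern} is a linear isomorphism from tables onto polynomials in $(y,z)$ of degree at most $N-1$. The tables are pure exactly when $z$ divides $L$ and $y$ divides $I$.

The expected payoffs satisfy $P_D-P_C=\sigma-L$ and $P_P-P_C=I-G$. With $\bar P=xP_C+yP_D+zP_P$, the replicator equation is
\begin{equation}\label{eq:rep}
\dot x=x(P_C-\bar P),\qquad \dot y=y(P_D-\bar P),\qquad \dot z=z(P_P-\bar P).
\end{equation}
The coordinates $u=\log(y/x)$ and $v=\log(z/x)$ identify the interior of $S_3$ with $\R^2$, where \eqref{eq:rep} becomes
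\begin{equation}\label{eq:uv}
\dot u=\sigma-L(y,z),\qquad \dot v=I(y,z)-G .
\end{equation}
We will use the identities
\begin{equation}\label{eq:chain}
\partial_u=y(1-y)\partial_y-yz\,\partial_z,\qquad
\partial_v=z(1-z)\partial_z-yz\,\partial_y,\qquad
\dd y\dd z=xyz\dd u\dd v .
\end{equation}
The boundary is a heteroclinic cycle $C\to D\to P\to C$ of hyperbolic saddles if, on the closed edges,
\begin{equation}\label{eq:cyc}
P_D>P_C\ \text{ on } CD,\qquad P_P>P_D\ \text{ on } DP,\qquad P_C>P_P\ \text{ on } PC .
\end{equation}

In the linear model $L=az$ and $I=dy$, where
\[
a=(N-1)[(1-pq)B+pqh],\qquad d=(N-1)pqb .
\]
Whenever we speak of a linear model, we assume that it has an interior equilibrium. This means that $a,d>0$ and that $y^*=G/d$ and $z^*=\sigma/a$ satisfy $y^*+z^*<1$. We call the model \emph{neutral} if $a=d$. Condition \eqref{eq:cyc} reads $\min\{a,d\}>\sigma+G$.

\section{Theoretical analysis}

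\subsection{Global stability analysis of the interior equilibrium}

By \eqref{eq:chain}, the Jacobian of \eqref{eq:uv} has trace $\Theta$ and determinant $xyz\,\Delta$, where
\[
\Theta=yz(\partial_zL-\partial_yI)-y(1-y)\partial_yL+z(1-z)\partial_zI,\qquad
\Delta=\partial_zL\,\partial_yI-\partial_yL\,\partial_zI .
\]
The linear model has $\Theta=(a-d)yz$ and $\Delta=ad$, so its three cases are instances of the following theorem.

\begin{theorem}\label{th:global}
Suppose that \eqref{eq:rep} has an interior equilibrium and that $\Delta>0$ throughout the interior of $S_3$.
\begin{enumerate}
\item[(1)] If $\Theta<0$ throughout the interior, the equilibrium is stable and attracts every interior orbit.
\item[(2)] If $\Theta\equiv0$, every other interior orbit is periodic.
\item[(3)] If $\Theta>0$ throughout the interior, every other interior orbit converges to the boundary. If \eqref{eq:cyc} also holds, its $\omega$-limit set is the whole heteroclinic cycle.
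\end{enumerate}
\end{theorem}

\begin{proof}
The planar Markus--Yamabe theorem \cite{Fessler95,Glutsyuk95,Gutierrez95} states that an equilibrium of a $C^1$ vector field on $\R^2$ is globally asymptotically stable if the Jacobian has negative trace and positive determinant at every point. Applied to \eqref{eq:uv}, it gives (1).

In case (2), the field equals $(-H_v,H_u)$ for some function $H$, whose Hessian has determinant $xyz\,\Delta>0$. Hence $H$ or $-H$ is strictly convex. Since it has a critical point, it is proper. Its other level sets are therefore closed curves without equilibria.

In case (3), the Markus--Yamabe theorem applies to the reversed flow. Every compact subset of $\R^2$ is thus attracted uniformly to the equilibrium in backward time. Consequently no other orbit can visit a compact set at arbitrarily large times.

Assume \eqref{eq:cyc}, and consider an interior orbit that converges to the boundary. Its $\omega$-limit set is compact and invariant, so it contains a vertex. That vertex is a hyperbolic saddle whose stable manifold lies on an edge. The orbit therefore comes arbitrarily close to it and leaves again infinitely often, and so accumulates on the outgoing edge. The $\omega$-limit set then contains that edge and the next vertex. Repeating the argument gives the whole cycle.
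\end{proof}

The functions $\Theta$ and $\Delta$ do not involve $\sigma$ or $G$, and each interior point is an equilibrium for suitable real $\sigma$ and $G$. Thus the sign conditions in (1) hold if and only if, for all real values of these two costs, every interior equilibrium is linearly asymptotically stable.

\subsection{Payoffs near a linear model that is not neutral}

The sign conditions above can fail near the boundary even for tiny perturbations of \eqref{eq:linear}. When $a\ne d$, the conclusions nevertheless persist.

We first note that if $(L,I)$ is $C^1$-close to $(az,dy)$ on $S_3$, then it is injective, because $S_3$ is convex and the linear map is invertible. Together with the implicit function theorem, this shows that there is exactly one interior equilibrium. It is nondegenerate and close to that of the linear model.

\begin{theorem}\label{th:robust}
Consider a linear model with $a\neq d$. There is $\delta>0$, depending only on $a,d,\sigma,G$, such that the following holds whenever $\|(L-az,\,I-dy)\|_{C^1(S_3)}<\delta$.
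\begin{enumerate}
\item[(1)] If $a<d$, the interior equilibrium is stable and attracts every interior orbit.
\item[(2)] If $a>d$, then $\min\{x,y,z\}\to0$ exponentially along every other interior orbit. If also $d>\sigma+G$, the $\omega$-limit set of such an orbit is the whole heteroclinic cycle.
\end{enumerate}
\end{theorem}

\begin{proof}
Since $a>\sigma$ and $d>G$, there is $\kappa>\max\{\sigma,G\}$ strictly between $a$ and $d$. Put
\[
w_1=\frac{d-G}{\kappa-G},\qquad w_2=\frac{a-\sigma}{\kappa-\sigma},\qquad \ell=x+w_1y+w_2z .
\]
Then $w_1>1>w_2>0$ if $a<d$, and $w_2>1>w_1>0$ if $a>d$. Let $(\hat y,\hat z)$ be the perturbed equilibrium and $\hat\ell$ the value of $\ell$ there. The function
\[
V=\log(1+w_1e^u+w_2e^v)-(w_1\hat y\,u+w_2\hat z\,v)/\hat\ell
\]
is strictly convex and proper, with its minimum at the equilibrium. With $Y=y-\hat y$ and $Z=z-\hat z$, we have
\begin{align*}
\ell\hat\ell\,V_u&=w_1\big[(1+(w_2-1)\hat z)Y-(w_2-1)\hat yZ\big],\\
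\ell\hat\ell\,V_v&=w_2\big[(1+(w_1-1)\hat y)Z-(w_1-1)\hat zY\big].
\end{align*}

In the linear model itself, $(\dot u,\dot v)=(-aZ,dY)$. Moreover, $a(1+(w_2-1)z^*)=\kappa w_2$ and $d(1+(w_1-1)y^*)=\kappa w_1$. The mixed terms therefore cancel, leaving
\[
\ell\hat\ell\,\dot V=aw_1(w_2-1)y^*Z^2-dw_2(w_1-1)z^*Y^2 .
\]
This form is definite and has the sign of $a-d$. For the perturbed system, $(\hat y,\hat z)=(y^*,z^*)+O(\delta)$, and the mean value theorem gives $(\dot u,\dot v)=(-aZ,dY)+O(\delta)(|Y|+|Z|)$ uniformly on $S_3$. Hence, for small $\delta$, there is $c_0>0$ such that
\[
\operatorname{sgn}(a-d)\,\dot V\ge c_0(Y^2+Z^2).
\]

This proves (1). If $a>d$, then $V$ increases along every nonconstant interior orbit. Such an orbit stays away from the equilibrium, so $V$ grows at least linearly in time. Since $\nabla V$ is bounded and $\min\{x,y,z\}\le e^{-\max\{|u|,|v|\}}$, the exponential decay follows. If $d>\sigma+G$, then \eqref{eq:cyc} holds for small $\delta$, and the last paragraph of the previous proof applies.
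\end{proof}

\subsection{Payoffs near a neutral linear model}

Let $a=d$. Then \eqref{eq:uv} is the Hamiltonian system $(\dot u,\dot v)=a(-\partial_vH_0,\partial_uH_0)$ with
\[
H_0=\log(1+e^u+e^v)-y^*u-z^*v .
\]
This function is strictly convex and grows linearly at infinity. Its level curves are the closed orbits found in \cite{LCS}.

\begin{theorem}\label{th:cycles}
Consider a neutral linear model with $N\ge3$, and let $K=N(N-2)$. Fix $\eta>0$ and any $K$ distinct nonconstant closed orbits $\Gamma_1,\dots,\Gamma_K$ of this model. There are tables that differ from \eqref{eq:linear} by less than $\eta$ in every entry and for which \eqref{eq:rep} has the following properties.
\begin{enumerate}
\item[(1)] There is exactly one interior equilibrium.
\item[(2)] There are $K$ distinct hyperbolic limit cycles, the $i$th within Hausdorff distance $\eta$ of $\Gamma_i$.
\item[(3)] At least $K/2$ of these cycles are attracting.
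\end{enumerate}
With $K=(N-1)(N-2)/2$, the same conclusion holds with pure tables.
\end{theorem}

We first reduce the theorem to a statement about linear independence, and then verify that statement for the two classes of tables.

\subsubsection{From independent measures to limit cycles}

We look for systems of the form
\begin{equation}\label{eq:pert}
(\dot u,\dot v)=W\,\big[a(-H_v,H_u)+\varepsilon\F\big],\qquad W>0 .
\end{equation}
For a function $\rho$ on $\R^2$, let $H_*\rho$ denote the image under $H$ of the signed measure $\rho\dd u\dd v$.

\begin{lemma}\label{le:reduce}
Let $H$, $W>0$ and the vector fields $\F_0,\dots,\F_K$ be real analytic on $\R^2$ and depend on a parameter $\theta$ in a finite-dimensional real vector space. Assume the following.
\begin{enumerate}
\item[(A1)] The components of $W(-H_v,H_u)$ and $W\F_i$ are polynomials in $(y,z)$ of degree at most $N-1$, with coefficients continuous in $\theta$. The difference $H-H_0$ is bounded and tends to $0$ uniformly as $\theta\to0$. At $\theta=0$ we have $W=1$ and $H=H_0$.
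\item[(A2)] For each $s>0$, the integrals $\Phi_i(s,\theta)=\iint e^{-sH}\dv\F_i\dd u\dd v$ converge absolutely and are real analytic in $\theta$.
\item[(A3)] For at least one $\theta$, the measures $H_*\dv\F_i$, $0\le i\le K$, are linearly independent.
\end{enumerate}
Then, for any $\eta$ and $\Gamma_1,\dots,\Gamma_K$, the conclusion of Theorem~\ref{th:cycles} holds for a system \eqref{eq:pert} in which $\F$ is a linear combination of the $\F_i$.
\end{lemma}

\begin{proof}
The function $\Phi_i(\cdot,\theta)$ is the Laplace transform of $H_*\dv\F_i$. At the parameter given by (A3), these transforms are independent, so $\det[\Phi_i(s_l,\theta)]\ne0$ for some $s_0,\dots,s_K>0$. By (A2), this determinant is nonzero for a dense set of $\theta$. We may therefore take $\theta$ arbitrarily close to $0$ while keeping the measures independent.

For such $\theta$ and small $\varepsilon$, (A1) shows that \eqref{eq:pert} comes from tables as close to \eqref{eq:linear} as we wish. It thus has exactly one interior equilibrium, which is nondegenerate. Taking $\varepsilon=0$, we see that the proper function $H$ has only one critical point, a nondegenerate minimum. Each level set $\{H=E\}$ with $E>\min H$ is therefore a single closed orbit. The functions
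\[
M_i(E)=\iint_{H\le E}\dv\F_i\dd u\dd v
\]
are analytic and linearly independent on $(\min H,\infty)$. Choose short disjoint open intervals $J_1,\dots,J_K$ around the values $H_0(\Gamma_l)$. If they are short enough and $\theta$ is small enough, then $\{H=E\}$ is within $\eta/2$ of $\Gamma_l$ for all $E\in J_l$.

We claim that some $M=M_0+\sum_{i\ge1}c_iM_i$ has a simple zero in each $J_l$; this is a variant of a standard fact \cite{CGP05}. The $M_i$ are independent on every interval. Choosing the points one at a time, we can therefore make the matrix $[M_i(E_l)]_{1\le i,l\le K}$ invertible, with $E_l\in J_l$. On the open set where it is invertible, the equations $M(E_l)=0$ define an analytic map $(E_1,\dots,E_K)\mapsto(c_1,\dots,c_K)$. Its fibers are discrete, because each such $M$ has isolated zeros. By the constant rank theorem, its derivative is invertible somewhere. Differentiating the equations gives
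\[
\sum_{i\ge1}M_i(E_l)\,\frac{\partial c_i}{\partial E_k}=-\delta_{lk}\,M'(E_l),
\]
so all $M'(E_l)$ are nonzero at such a point. This proves the claim.

Put $\F=\F_0+\sum c_i\F_i$. By Green's formula, one revolution of \eqref{eq:pert} starting at level $E$ changes $H$ by $\varepsilon M(E)/a+O(\varepsilon^2)$. This displacement is analytic in $(E,\varepsilon)$. After division by $\varepsilon$, the implicit function theorem gives, for small $\varepsilon\ne0$, a periodic orbit near each curve $\{H=E_l\}$. Its multiplier is $1+\varepsilon M'(E_l)/a+O(\varepsilon^2)$. These orbits are thus hyperbolic, and for one of the two signs of $\varepsilon$ at least half of them attract.
\end{proof}

\subsubsection{Arbitrary tables}

Let $n=N-1$. Fix distinct positive numbers $\lambda_1,\dots,\lambda_n$ with sum $1$ such that no subset of them has sum $y^*$ or $z^*$. This excludes only finitely many hyperplanes. For $\theta=(u_1,\dots,u_n,v_1,\dots,v_n)\in\R^{2n}$, define
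\begin{equation}\label{eq:darboux}
l_j=1+e^{u-u_j}+e^{v-v_j},\qquad
H=\sum_{j=1}^n\lambda_j\log l_j-y^*u-z^*v,\qquad
W=\prod_{j=1}^n(x\,l_j).
\end{equation}
Put $F_{jj}=1/l_j$, and $F_{jk}=1/(l_jl_k)$ for $j<k$. As perturbations we use the $n^2$ vector fields
\begin{equation}\label{eq:fields}
(F_{jk},0)\quad(j\le k),\qquad (0,F_{jk})\quad(j<k).
\end{equation}

Each $x\,l_j=x+e^{-u_j}y+e^{-v_j}z$ is linear in the frequencies, and it equals $1$ at $\theta=0$. Also $\partial_u\log l_j=e^{-u_j}y/(xl_j)$, $\partial_v\log l_j=e^{-v_j}z/(xl_j)$ and $1/l_j=x/(xl_j)$. These formulas give (A1). For complex $\theta$ near any real point, $H-H_0$ and the divergences of \eqref{eq:fields} are holomorphic in $\theta$ and bounded uniformly in $(u,v)$. Since $e^{-sH_0}$ is integrable, (A2) follows.

To verify (A3), we send $\theta$ to infinity, so that $H$ becomes nearly piecewise linear, as in Viro's dequantization \cite{Viro01}.

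\begin{lemma}\label{le:lines}
For some $\theta$, the $n^2$ measures $H_*\partial_uF_{jk}$ $(j\le k)$ and $H_*\partial_vF_{jk}$ $(j<k)$ are linearly independent.
\end{lemma}

\begin{proof}
\emph{Step 1: choice of parameters.}
Take $\bar u_1<\dots<\bar u_n$ and $\bar v_1>\dots>\bar v_n$, and set $u_j=\tau\bar u_j$, $v_j=\tau\bar v_j$ with $\tau\to\infty$. The convex piecewise linear function
\[
\bar H(u,v)=\sum_j\lambda_j\max\{0,\,u-\bar u_j,\,v-\bar v_j\}-y^*u-z^*v
\]
satisfies
\begin{equation}\label{eq:trop}
0\le H(u,v)-\tau\bar H(u/\tau,v/\tau)\le\log3 .
\end{equation}
For $j\le k$, call $(\bar u_j,\bar v_k)$ the \emph{node} $(j,k)$. The value of $\bar H$ there is
\[
E_{jk}=-\beta_j\bar u_j-\sum_{i<j}\lambda_i\bar u_i-\gamma_k\bar v_k-\sum_{i>k}\lambda_i\bar v_i,
\]
where
\[
\beta_j=y^*-\sum_{i<j}\lambda_i\ne0,\qquad \gamma_k=z^*-\sum_{i>k}\lambda_i\ne0 .
\]
The last $\bar u$-variable in $E_{jk}$ is $\bar u_j$, and the first $\bar v$-variable is $\bar v_k$. The $E_{jk}$ are therefore distinct linear forms, and we choose the $\bar u_j,\bar v_j$ so that their values are distinct.

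For a node $(j',k')$ and a test function $\psi\in C_c^\infty(\R)$, put
\begin{equation}\label{eq:test}
\Lambda_{j'k'}(\psi,\rho)=\iint\psi'(H-\tau E_{j'k'})\,\rho\dd u\dd v .
\end{equation}
This depends on $\rho$ only through $H_*\rho$. We will choose $n^2$ such functionals whose values on our $n^2$ densities converge to an invertible block triangular matrix.

\emph{Step 2: localization.}
We claim that \eqref{eq:test} converges as $\tau\to\infty$ for each of our densities. For $\rho=\partial_uF_{jk}$, the limit is zero unless $j'=j$ and $k'\ge k$. For $\rho=\partial_vF_{jk}$, it is zero unless $k'=k$ and $j'\le j$. Exchanging $u$ with $v$ and reversing the indices turns one statement into the other, so we treat $\rho=\partial_uF_{jk}$.

Write $u=\tau\bar u_j+\xi$. We have $F_{jk}\le(1+e^\xi)^{-1}$, and $0\le\partial_u\log l_i\le\min\{1,e^\xi\}$ for $i\ge j$. Hence
\begin{equation}\label{eq:dom}
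|\rho|\le2e^{-|\xi|},\qquad |\rho|\le 2/l_k .
\end{equation}
The function $g(v)=\bar H(\bar u_j,v)$ is convex, proper and piecewise linear. Each of its slopes is a subset sum of the $\lambda_i$ minus $z^*$, so none is zero. Below, $A$ denotes constants independent of $\tau$. By \eqref{eq:trop} and the Lipschitz continuity of $\bar H$, the integrand of \eqref{eq:test} vanishes unless
\[
\tau\,|g(v/\tau)-E_{j'k'}|\le A(1+|\xi|).
\]
For fixed $\xi$, the set of such $v$ has length at most $A(1+|\xi|)$. If $g$ never equals $E_{j'k'}$, the inequality also forces $1+|\xi|\ge\tau/A$. The integral then tends to zero by \eqref{eq:dom}.

Otherwise the equation $g(\bar v)=E_{j'k'}$ has one or two solutions, and $v$ must lie within $A(1+|\xi|)$ of one of the points $\tau\bar v$. Split the integral according to the nearest such point, and write $v=\tau\bar v+\zeta$. Each part is dominated by the integrable function $Ae^{-|\xi|}\mathbf 1\{|\zeta|\le A(1+|\xi|)\}$. We may therefore take limits at fixed $(\xi,\zeta)$. There are three cases.
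\begin{itemize}
\item If $\bar v>\bar v_k$, then $l_k\to\infty$, and the limit is zero by \eqref{eq:dom}.
\item Suppose that $\bar v\le\bar v_k$ and $(\bar u_j,\bar v)$ is not a node. Then $\bar v<\bar v_k$, and $\bar v$ differs from every $\bar v_i$. We have $l_j\to1+e^\xi$, and every other $l_i$ has a single dominant term. If $k>j$, then $l_k\to1$. Thus $\rho$ converges to a function of $\xi$ alone, while $H-\tau E_{j'k'}$ converges to a function of $\xi$ plus $g'(\bar v)\zeta$. Since $g'(\bar v)\ne0$ and $\int\psi'=0$, integration in $\zeta$ gives zero.
\item Suppose that $\bar v\le\bar v_k$ and $(\bar u_j,\bar v)$ is a node. The node values are distinct, so this node is $(j',k')$. Hence $j'=j$ and $k'\ge k$. Both $\rho$ and $H-\tau E_{j'k'}$ converge pointwise, so the limit exists.
\end{itemize}
This proves the claim. In particular, a nonzero limit requires either $(j',k')=(j,k)$ or $k'-j'>k-j$. When the nodes are ordered by $k-j$, the limiting matrix is block triangular.

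\emph{Step 3: the diagonal blocks.}
Let $(j',k')=(j,k)$, and write $(u,v)=(\tau\bar u_j+\xi,\tau\bar v_k+\zeta)$. By Step 2, only this node contributes to the limit.

Suppose first that $j<k$, and put $f(\xi)=1/(1+e^\xi)$. Then $F_{jk}\to f(\xi)f(\zeta)$ together with its derivatives, and $H-\tau E_{jk}$ converges to
\[
\mathcal H=-\beta_j\xi-\gamma_k\zeta+\lambda_j\log(1+e^\xi)+\lambda_k\log(1+e^\zeta).
\]
Let $\mu$ be the image under $\mathcal H$ of the probability density $f'(\xi)f'(\zeta)$. We have $\mathcal H_\zeta f(\zeta)=-\gamma_kf(\zeta)-\lambda_kf'(\zeta)$. The asymptotic slopes $-\gamma_k$ and $\lambda_k-\gamma_k$ are nonzero, so $\psi(\mathcal H)$ has compact support in $\zeta$ for each $\xi$. Integrating $\partial_\zeta[\psi(\mathcal H)f'(\xi)f(\zeta)]$ over the plane gives the first of the following identities, and the second is symmetric:
\begin{align*}
\gamma_k\lim\Lambda_{jk}(\psi,\partial_uF_{jk})&=\int(\psi-\lambda_k\psi')\dd\mu,\\
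\beta_j\lim\Lambda_{jk}(\psi,\partial_vF_{jk})&=\int(\psi-\lambda_j\psi')\dd\mu .
\end{align*}
A probability measure and its distributional derivative are linearly independent, because the Fourier transform of the measure does not vanish near the origin. Since $\lambda_j\ne\lambda_k$, the two right-hand sides are independent functionals of $\psi$. Two suitable test functions therefore make this $2\times2$ block invertible.

Now let $j=k$, and put $l=1+e^\xi+e^\zeta$. Then $\rho=\partial_uF_{jj}=-e^\xi/l^2$, and the limit of $H-\tau E_{jj}$ is $\mathcal H=-\beta_j\xi-\gamma_j\zeta+\lambda_j\log l$. The function $\partial_\zeta\rho=2e^{\xi+\zeta}/l^3$ is a probability density; let $\mu$ be its image under $\mathcal H$. Since $\mathcal H_\zeta\rho=-\gamma_j\rho-\tfrac12\lambda_j\partial_\zeta\rho$, integration of $\partial_\zeta[\psi(\mathcal H)\rho]$ gives
\[
\gamma_j\lim\Lambda_{jj}(\psi,\partial_uF_{jj})=\int\big(\psi-\tfrac12\lambda_j\psi'\big)\dd\mu .
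\]
This is nonzero for a suitable $\psi$.

The limiting $n^2\times n^2$ matrix is thus invertible. So is the matrix for large finite $\tau$, which proves the lemma.
\end{proof}

Lemma~\ref{le:reduce} now applies with $K=n^2-1=N(N-2)$. This proves the first assertion of Theorem~\ref{th:cycles}.

\subsubsection{Pure tables}

The deformation \eqref{eq:darboux} changes the entries $L_{j0}$ and $I_{0k}$, so pure tables need a different family. Let $m=N-2$. The parameter is now a polynomial $\theta(y,z)$ of degree at most $m$, and we put
\[
H=H_0+\theta(y,z),\qquad W=1 .
\]
By \eqref{eq:chain}, $\partial_v\theta$ is divisible by $z$ and $\partial_u\theta$ is divisible by $y$. Both have degree at most $N-1$. Hence \eqref{eq:pert} has pure tables whenever $\F=(U,0)$, where $U$ is a polynomial of degree at most $N-1$ that is divisible by $z$.

The identity
\[
\partial_u(y^iz^{j+1})=i\,y^iz^{j+1}-(i+j+1)\,y^{i+1}z^{j+1}
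\]
and induction on $i$ show that every monomial $y^{i+1}z^{j+1}$ with $i+j\le m$ is the divergence of such a field. We may therefore choose $\F_0,\dots,\F_K$ of this form with
\[
\dv\F_0=yz,\qquad \dv\F_i=xyz\,g_i\quad(1\le i\le K),
\]
where $g_1,\dots,g_K$ is a basis of the polynomials of degree at most $m-1$. Thus $K=m(m+1)/2=(N-1)(N-2)/2$. Condition (A1) holds by construction. Condition (A2) holds because $\theta$ and the divergences are bounded on $S_3$.

\begin{lemma}\label{le:pure}
For some $\theta$, the measures $H_*\dv\F_i$, $0\le i\le K$, are linearly independent.
\end{lemma}

\begin{proof}
By \eqref{eq:chain}, $\dv\F_0\dd u\dd v=\dd y\dd z/x$ is positive and has infinite mass. For $i\ge1$, the measure $\dv\F_i\dd u\dd v=g_i\dd y\dd z$ is finite. It therefore suffices to treat $i\ge1$.

Take $\theta=\tau\phi$ with $\tau\to\infty$. Then $H/\tau\to\phi$ pointwise in the interior. The image of $g_i\dd y\dd z$ under $H/\tau$ thus converges weakly to its image under $\phi$. So it is enough to find $\phi$ of degree $m$ such that the image of $g\dd y\dd z$ under $\phi$ is nonzero for every nonzero polynomial $g$ of degree at most $m-1$.

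Choose $0=y_0<y_1<\dots<y_{m-1}$ and put $Q(y)=\int_0^y\prod_{i=1}^{m-1}(t-y_i)\dd t$. If the ratios of consecutive positive $y_i$ are large, then $|Q(y_i)|$ is comparable to $y_i^{i+1}\prod_{k>i}y_k$ for $i\ge1$. The values $Q(y_0),\dots,Q(y_{m-1})$ are then distinct. For all but finitely many $\alpha>0$, the polynomial $\phi=Q(y)+\alpha Q(z)$ takes distinct values at the $m^2$ grid points $(y_i,y_j)$.

Now multiply all $y_i$ by a common small factor. The grid values remain distinct and tend to zero, while $Q$ tends to $y^m/m$. We may thus assume that the grid lies in $S_3$ and that all grid values are below the minimum of $\phi$ on the edge $DP$. The grid consists of the vertex $C$, the critical points of $\phi$ along the edges $CD$ and $CP$, and the interior critical points of $\phi$.

A nonzero $g$ of degree at most $m-1$ is nonzero at some grid point $\mathbf p$. Let $\chi$ be a smooth cutoff, equal to $1$ near $\mathbf p$, whose support avoids the other grid points and the edge $DP$. Near any point outside the grid and $DP$, we can use $\phi$ as a local coordinate. On the edges $CD$ and $CP$ we complete it by the coordinate that defines the edge. It follows that the image of $\chi g\dd y\dd z$ has a smooth density away from $\phi(\mathbf p)$, and that the image of $(1-\chi)g\dd y\dd z$ has a smooth density near $\phi(\mathbf p)$.

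If the sum of these two images were zero, the first would have a smooth density with compact support. Its Fourier transform would then decay faster than every power. However, the method of stationary phase \cite[Ch.~VIII]{Wong01} gives
\[
\Big|\iint_{S_3}e^{\mathrm i s\phi}\chi g\dd y\dd z\Big|\sim A\,|g(\mathbf p)|\,s^{-\nu}\qquad(s\to\infty),
\]
with $A>0$. Here each nonzero coordinate of $\mathbf p$ is a nondegenerate critical point of $Q$ and contributes $1/2$ to $\nu$. Each zero coordinate is an endpoint with $Q'(0)\ne0$ and contributes $1$. This contradiction proves the lemma.
\end{proof}

Lemmas~\ref{le:reduce} and \ref{le:pure} give the assertion for pure tables. The proof of Theorem~\ref{th:cycles} is complete.

\section{Numerical examples}

We evaluate the theorems at the values $N=5$, $r=3$, $c=1$ and $G=B=0.5$ used in \cite{LCS}, for which $\sigma=0.4$. No simulation is involved.

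\subsection{Global coexistence with a capped fine}

Suppose that each punisher is bribed independently with probability $pq\in(0,1)$, and that a defector is fined at most once. Then $L_{jk}=B[1-(pq)^k]+pqhk$ and $I_{jk}=pqbj$. We obtain $\Delta>0$ and
\[
\Theta=(N-1)\,yz\,\Big[(1-pq)B\big(1-(1-pq)z\big)^{N-2}+pqh-pqb\Big].
\]
For $pq=0.8$, $h=0.1$ and $b=0.8$, the bracket is at most $-0.46$. There is an interior equilibrium with $y=25/128$ and $0.61<z<0.62$. By Theorem~\ref{th:global}, it attracts every interior orbit.

\subsection{Heteroclinic cycle with a capped fine}

In the same model, take $pq=0.8$ and $h=b=0.4$. The bracket is now positive, and there is an interior equilibrium with $y=25/64$ and $z<5/16$. On the edge $DP$ we have $P_P-P_D\ge1.28-0.9>0$, so \eqref{eq:cyc} holds. Every nonconstant interior orbit has the whole boundary as its $\omega$-limit set.

\subsection{Fifteen limit cycles near the Hamiltonian system}

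The linear model with $p=q=1$ and $h=b=0.4$ has $a=d=1.6$ and a center at $(7/16,5/16,1/4)$. By Theorem~\ref{th:cycles}, there are games arbitrarily close to it with at least $15$ nested limit cycles, at least $8$ of them attracting. Changing only fines and bribes can produce at least $6$ limit cycles, at least $3$ of them attracting.

\section{Conclusions}

We have examined how the trichotomy of Liu, Chen and Szolnoki \cite{LCS} depends on linear payoffs. It extends globally to all games that satisfy the sign conditions of Theorem~\ref{th:global}. Near a linear model, Theorems~\ref{th:robust} and \ref{th:cycles} give two alternatives for $N\ge3$. If expected loss and expected bribe differ, no sufficiently close game has a nonconstant periodic orbit. If they are equal, there are arbitrarily close games with at least $N(N-2)$ limit cycles.

The games in the second alternative look ordinary. For small $\eta$, the loss of a defector still increases with the number of punishers, the income of a punisher still increases with the number of defectors, and the boundary is still a heteroclinic cycle. Nevertheless, populations playing the same game can settle on different oscillations, depending on where they start. Because these oscillations are hyperbolic, they survive sufficiently small further changes of the payoffs, which the closed orbits of the linear model do not.

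Two questions remain open. First, our counts are lower bounds. The two tables have $N(N+1)$ entries, so $N(N-2)$ is asymptotic to the number of free parameters, but this does not give an upper bound. Second, the proof does not estimate how strongly the cycles attract. Such an estimate would be needed to decide how large a finite population must be before they can be observed.

\end{document}
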